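\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\IC}{\mathbb C}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\ep}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\band}{\operatorname{band}}

\begin{document}
\title{The Best Analysis Operator for Compressive Sensing with Unresolved Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sums of widely separated sinusoids on a grid finer than the Rayleigh length are recovered very accurately by synthesis methods and poorly by $L^1$-analysis with the oversampled DFT frame. We ask whether some other analysis operator, of any size, can close the gap.

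For $s$ sinusoids of length $R$, refinement factor $F\ge2$ and relative error $\ep$, it is proved that the best analysis operator needs
\[
\min\{R,\ F^{2s},\ s\log(1/\ep)\}
\]
Gaussian measurements, up to powers of $\log R$. For exact recovery the cost is thus exponential in the sparsity, while that of synthesis is nearly linear and independent of $F$. With $R=200$ and $F=20$, no analysis operator can save a single measurement on sums of three sinusoids.

The lower bounds come from counting the zeros of the rows of the operator. The exponent $2s$ is attained by an operator whose rows vanish on random resolved subgrids and cancel in pairs elsewhere.
\end{abstract}
\maketitle

\section{Introduction}

A signal made of a few columns of a redundant dictionary can be sought in two ways. One can minimize the $L^1$-norm of the coefficients that synthesize it, or the $L^1$-norm of a linear transform of the signal itself. The two principles agree for a basis and differ for a redundant dictionary.

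Spectral estimation is a basic instance. Let $R\ge4$ and $F\ge2$ be integers, and let
\[
\psi_\omega=R^{-1/2}\big(e^{-2\pi i k\omega/R}\big)_{k=0}^{R-1}\in\IC^R .
\]
The frequency $\omega$ lives on a circle of length $R$, whose unit is the Rayleigh length (RL). Let $\cG$ be the grid of the $RF$ multiples of $1/F$ on this circle, and $\Psi$ the matrix with columns $\psi_\omega$, $\omega\in\cG$. Fix an integer $\Delta\ge3$. For $1\le s\le R/\Delta$, let $\cY_s$ be the set of nonzero signals
\begin{equation}\label{model}
y=\sum_{\omega\in S}x_\omega\psi_\omega,\qquad S\subset\cG,\quad |S|\le s,\quad x_\omega\ne0,
\end{equation}
whose support $S$ is \emph{separated}, meaning that its points are at least $\Delta$ RLs apart. The data are $\Phi y$, where $\Phi\in\IC^{N\times R}$ has independent standard complex Gaussian entries.

The synthesis method minimizes $\|x\|_1$ subject to $\Phi\Psi x=\Phi y$. For frequencies a few RLs apart, it is exact with $N$ proportional to $s$ up to logarithms of $R$, however large $F$ is \cite{HS}. The analysis method with operator $\Omega$ is
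\begin{equation}\label{ana}
\min_z\|\Omega z\|_1\quad\text{subject to}\quad \Phi z=\Phi y .
\end{equation}
The choice $\Omega=\Psi^*$ is the frame-adapted Basis Pursuit of \cite{CENR}.

Fannjiang and Liao \cite[Section 6]{FL} compared the two approaches with $R=200$, $F=20$, $\Delta=3$, $s=10$ and $N=100$. Their band-excluded, locally optimized synthesis algorithms reached machine precision, and the frame-adapted method did not. They traced its failure to the long tail of $\Psi^*y$, which reflects the slow decay of the coherence pattern of $\Psi$.

This diagnosis suggests a cure, since nothing forces $\Omega$ to be $\Psi^*$. One could taper the rows, reweight them, add many more, or learn them from examples. \emph{How well does the best analysis operator do on an unresolved grid?}

Let $0\le\ep\le1/2$. We say that $\Omega$ \emph{recovers $y$ to accuracy $\ep$} if every minimizer $\hat y$ of \eqref{ana} has $\|\hat y-y\|\le\ep\|y\|$. Let $N_*(\ep)$ be the least $N$ for which some $\Omega$ recovers each fixed $y\in\cY_s$ to accuracy $\ep$ with probability at least $3/4$. The operator may have any number of rows and may depend on all the parameters, but not on $y$ or on the realization of $\Phi$. We shall prove that
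\begin{equation}\label{law}
\frac{cK}{\log^4R}\le N_*(\ep)\le CK\log^5R,\qquad K=\min\{R,\ F^{2s},\ s\log(1/\ep)\},
\end{equation}
with sharper bounds for exact recovery, where $\log(1/0)=\infty$. Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants depending only on $\Delta$.

In Section \ref{zc} we obtain lower bounds for exact recovery by Zero Counting (ZC). In Section \ref{lzc} we localize the count and treat positive $\ep$. Sections \ref{wa} and \ref{dwa} construct the operators that match these bounds, Windowed Analysis (WA) and Dithered Windowed Analysis (DWA). Section \ref{comp} compares the results with earlier work, and Section \ref{conc} concludes.

\section{Zero Counting (ZC)}\label{zc}

We regard a row $\theta$ of $\Omega$ as a linear functional on $\IC^R$ and discard zero rows. We write
\[
\theta(\omega)=\theta(\psi_\omega),\qquad m=\sum_\theta\|\theta\|,
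\]
and $\|\theta\|_U$ for the norm of the restriction of $\theta$ to a subspace $U$. The functions $\theta(\omega)$ are exactly the polynomials of degree less than $R$ in $e^{-2\pi i\omega/R}$. So a row vanishes at no more than $R-1$ of the $RF$ grid points. Each coset of $\IZ$ indexes an orthonormal basis, whence
\begin{equation}\label{pars}
\sum_{j=0}^{R-1}|\theta(u+j)|^2=\|\theta\|^2\quad\text{for every real }u.
\end{equation}

We recall a standard consequence of the Montgomery--Vaughan inequality \cite{MV}.

\begin{proposition}\label{mv}
If $S$ is separated, then the Gram matrix of $\{\psi_\omega\}_{\omega\in S}$ has its eigenvalues in $[1-1/\Delta,1+1/\Delta]$. In particular, for $y$ as in \eqref{model} and any $\theta$,
\[
\tfrac23\|x\|^2\le\|y\|^2\le\tfrac43\|x\|^2,\qquad \sum_{\omega\in S}|\theta(\omega)|^2\le\tfrac43\|\theta\|^2 .
\]
\end{proposition}

We also use two elementary facts about independent uniform phases $\zeta_j$:
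\begin{equation}\label{phase}
\E\Big|\sum_j\zeta_ja_j\Big|\ge\Big(\frac12\sum_j|a_j|^2\Big)^{1/2},\qquad
\Pr\big(|\zeta_1a+b|\le\rho\big)\le\frac{\rho}{|a|}.
\end{equation}
The first follows from H\"older's inequality, since the fourth moment is at most twice the square of the second. The second bounds the arc that a disc cuts from a circle.

Our basic tool says that recovery depends on the rows that vanish, or nearly vanish, at the signal.

\begin{lemma}\label{basic}
Let $y\neq0$, and let $U$ be a subspace of dimension $d$ orthogonal to $y$. Assume $d\ge N$ if $\ep=0$, and $d\ge2N$ if $\ep>0$. Let $T$ be the set of rows with $|\theta(y)|\le\sqrt\ep\,\|\theta\|\|y\|$. The probability $P(y)$ that $\Omega$ recovers $y$ to accuracy $\ep$ satisfies
\[
P(y)\,\frac{\|\Omega y\|_1}{\|y\|}\le\sqrt{\frac{\pi N}{d(d-N+1)}}\ \sum_{\theta\in T}\|\theta\|_U+4\ep^{1/4}m .
\]
\end{lemma}

\begin{proof}
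We may assume $\|y\|=1$ and $\nu:=\|\Omega y\|_1>0$. Let $w$ be the least-norm solution in $U$ of $\Phi w=\Phi y$. The restriction of $\Phi$ to $U$ is independent of $\Phi y$, so the law of $w$ is invariant under the unitary group of $U$. Moreover $\|w\|^2$ is distributed as $\gamma_N/\gamma_{d-N+1}$, a quotient of independent Gamma variables with the indicated shapes. The denominator is the squared distance of one row of an $N\times d$ Gaussian matrix from the span of the others. Since $\E\gamma_k^{-1/2}\le\sqrt{\pi/k}$,
\begin{equation}\label{wmom}
\E|\theta(w)|\le\sqrt{\frac{\pi N}{d(d-N+1)}}\,\|\theta\|_U .
\end{equation}
If $d\ge2N$, we also have $\E\|w\|^2=N/(d-N)\le1$.

Put $v=w-y\in\ker\Phi$ and $\lambda=\sum_{\theta\notin T}\overline{\sgn\theta(y)}\,\theta$. Apply the triangle inequality to the rows in $T$, and
\[
|a+b|\le|a|+\operatorname{Re}(\overline{\sgn a}\;b)+\frac{|b|^2}{2|a|}
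\]
to the others. For every complex $t$ this gives
\[
\|\Omega(y+tv)\|_1\le\nu+\operatorname{Re}(t\lambda(v))+|t|\sum_{\theta\in T}|\theta(v)|+|t|^2\sum_{\theta\notin T}\frac{|\theta(v)|^2}{2|\theta(y)|}.
\]
If recovery succeeds, the left side is at least $\|\Omega\hat y\|_1\ge\nu-\ep m$. Choose the phase of $t$ so that $t\lambda(v)\le0$. Take $|t|=\ep^{3/4}$ if $\ep>0$, and let $|t|\to0$ otherwise. We obtain
\[
|\lambda(v)|\le\sum_{\theta\in T}|\theta(v)|+\ep^{1/4}m\big(1+\tfrac12\|v\|^2\big).
\]
Now $\nu-\lambda(y)=\sum_T|\theta(y)|\le\sqrt\ep\,m$ and $\|v\|^2=1+\|w\|^2$. Hence success implies
\begin{equation}\label{nec}
|\lambda(w)-\nu|\le Y:=\sum_{\theta\in T}|\theta(w)|+\tfrac12\ep^{1/4}m\,(7+\|w\|^2).
\end{equation}
Multiplying $w$ by an independent uniform phase changes neither its law nor $Y$. If $Y<\nu$, then \eqref{nec} forces $\lambda(w)$ to be nonzero with argument at most $\arcsin(Y/\nu)$ in modulus. Therefore $P(y)\le\E Y/\nu$, and the moment bounds for $w$ finish the proof.
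\end{proof}

By a \emph{random object} we mean a signal \eqref{model} whose support is uniform among the separated $s$-subsets of $\cG$ and whose amplitudes are independent uniform phases. Its dynamic range is one, and each of its frequencies is uniform on $\cG$. Suppose that
\begin{equation}\label{few}
2\Delta s(s-1)\le R .
\end{equation}
Then $s$ independent uniform grid points are separated with probability at least $1/2$, so conditioning on separation at most doubles any probability. Almost surely $\theta(y)=0$ only if $\theta$ vanishes on all of $S$. Thus for every row
\begin{equation}\label{count}
\Pr\big(\theta(y)=0\big)\le2\Big(\frac{R-1}{RF}\Big)^s .
\end{equation}

\begin{theorem}\label{exact}
Assume \eqref{few} and let $K_0=sF^{2s}/80$. Then
\[
N_*(0)\ge\frac{RK_0}{R+K_0}.
\]
In particular $N_*(0)=R$ if $K_0\ge R^2$.
\end{theorem}

\begin{proof}
Let $\Omega$ succeed with $N<R$, so that $m>0$. Let $y$ be a random object. By \eqref{phase}, Proposition \ref{mv} and \eqref{pars},
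\[
\E\frac{|\theta(y)|}{\|y\|}\ge\sqrt{\frac3{8s}}\ \E\Big(\sum_{\omega\in S}|\theta(\omega)|^2\Big)^{1/2}
\ge\frac{3}{4\sqrt{2s}\,\|\theta\|}\,\E\sum_{\omega\in S}|\theta(\omega)|^2=\frac{3\sqrt s}{4\sqrt2}\,\frac{\|\theta\|}{R}.
\]
Apply Lemma \ref{basic} with $U=y^\perp$, average over $y$, and use \eqref{count}:
\[
\frac{9\sqrt s}{16\sqrt2}\,\frac mR\le\sqrt{\frac{\pi N}{(R-1)(R-N)}}\cdot2m\Big(\frac{R-1}{RF}\Big)^s\le\frac{2m}{F^s}\sqrt{\frac{\pi N}{R(R-N)}} .
\]
Squaring gives $NR/(R-N)\ge81sF^{2s}/(2048\pi)\ge K_0$, which is the first claim. If $K_0\ge R^2$, it yields $R-N_*(0)\le R^2/(R+K_0)<1$.
\end{proof}

The failure is not confined to a few signals chosen against the operator.

\begin{theorem}\label{typical}
Assume \eqref{few} and $2N+1\le R$. For every $\Omega$, the probability of recovering a random object exactly is at most
\[
2\Big(\frac{2N+1}{R}\Big)^s+9\Big(\frac{sN}{F^{2s}}\Big)^{1/4}.
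\]
\end{theorem}

\begin{proof}
Put $a(\omega)=\|\Omega\psi_\omega\|_1$. Let $\alpha$ be the $(2N+1)F$-th smallest of these numbers, counted with multiplicity. Some coset of $\IZ$ in $\cG$ contains a set $J$ of $2N+1$ points with $a(j)\le\alpha$. If $\alpha=0$, the span of $\{\psi_j\}_{j\in J}$ contains a nonzero vector of $\ker\Omega\cap\ker\Phi$, and recovery always fails. So let $\alpha>0$.

The probability that $a(\omega)<\alpha$ for all $\omega\in S$ is at most $2((2N+1)/R)^s$. Suppose instead that $a(\omega)\ge\alpha$ for some $\omega\in S$, and fix the other phases. The values of $x_\omega$ for which $\|\Omega y\|_1\le t\alpha$ form a set of diameter at most $2t$. By \eqref{phase} this set has probability at most $2t$.

When $\|\Omega y\|_1>t\alpha$, apply Lemma \ref{basic} to a $2N$-dimensional subspace of $\operatorname{span}\{\psi_j\}_{j\in J}$ orthogonal to $y$:
\[
P(y)\le\frac{\sqrt{4s/3}}{t\alpha}\sqrt{\frac\pi{2N}}\ \sum_{j\in J}\ \sum_{\theta:\,\theta(y)=0}|\theta(j)| .
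\]
By \eqref{count} the double sum has mean at most $6N\alpha F^{-s}$. So the right side has mean at most $9q/t$, where $q=\sqrt{sN}F^{-s}$. Taking $t=2\sqrt q$ gives $2t+9q/t\le9\sqrt q$.
\end{proof}

\begin{remark}
For $R=200$, $F=20$ and $\Delta=3$, the values used in \cite{FL}, Theorem \ref{exact} gives $N_*(0)\ge191$ for two sinusoids and $N_*(0)=200$ for three. Since $\cY_s$ grows with $s$, the latter holds for all $s\ge3$.
\end{remark}

\begin{remark}
The proofs in this section and the next remain valid when the sum over rows is replaced by an integral. A Euclidean norm is an average of moduli of linear functionals. The lower bounds therefore also cover all group penalties $\sum_g\|\Omega_gz\|$.
\end{remark}

\section{Local Zero Counting (LZC)}\label{lzc}

For $\ep>0$ the global count is of no use, because a row can be extremely small on most of the grid. Near a point where the row is not small, however, Jensen's formula allows about one zero per RL on a logarithmic average. We need this for approximate zeros, and with the sharp constant, since the constant will be raised to the power $s$.

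\begin{lemma}\label{jensen}
Let $2\log R\le\ell\le R/10$, $\|\theta\|=1$ and $|\theta(j)|\ge R^{-2}$. Let $Z\subset(j-\ell,j+\ell)$ be a set of points at least $1/R$ apart on which $|\theta|\le R^{-20\ell}$. Then
\[
\sum_{z\in Z}\log\frac{\ell}{|z-j|}\le2\ell+3\log R .
\]
\end{lemma}

\begin{proof}
The hypotheses imply $R>e^3$ and $j\notin Z$. By the Cauchy--Schwarz inequality, the entire function $g(z)=e^{\pi i(R-1)z/R}\theta(z)$ satisfies $|g(z)|\le e^{\pi|\operatorname{Im}z|}$.

Let $\rho\in\{\ell,e\ell\}$. Let $O$ be the outer function of the unit disc with boundary modulus $e^{\pi\rho|\operatorname{Im}\xi|}$. It is continuous on the closed disc, $|O|\ge1$, and $|O(0)|=e^{2\rho}$. Thus $f(\xi)=g(j+\rho\xi)/O(\xi)$ is bounded by $1$.

Take $k\le\lceil8\ell\rceil$ points $z_l\in Z$ and put $\xi_l=(z_l-j)/\rho$. Let $b$ be the Blaschke product with these zeros, so that $|b'(\xi_l)|\ge(2\rho R)^{1-k}\ge R^{-16\ell}$. Integrating $f(\xi)/(\xi b(\xi))$ over the unit circle gives
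\[
\Big|\frac{f(0)}{b(0)}+\sum_l\frac{f(\xi_l)}{\xi_lb'(\xi_l)}\Big|\le1 .
\]
Multiply by $|b(0)|=\prod|\xi_l|$ and use $k\le R$:
\begin{equation}\label{bl}
R^{-2}e^{-2\rho}\le\prod_l|\xi_l|+R^{1-4\ell}\le\prod_l|\xi_l|+e^{-9\ell}.
\end{equation}
If $|Z|\ge8\ell$, then \eqref{bl} with $\rho=e\ell$ and $k=\lceil8\ell\rceil$ gives $e^{-7\ell}\le e^{-8\ell}+e^{-9\ell}$, which is false. So we may use all of $Z$ in \eqref{bl}. With $\rho=\ell$ this gives $\prod|\xi_l|\ge R^{-3}e^{-2\ell}$, as claimed.
\end{proof}

\begin{theorem}\label{approx}
With $K$ as in \eqref{law}, we have $N_*(\ep)\ge cK/\log^4R$.
\end{theorem}

\begin{proof}
Let $\Omega$ succeed with $N<R$ measurements. Write $\Lambda=\log R$ and $L=\log(1/\ep)$.

First we show that $N\ge3s/8$. Let $y$ be standard Gaussian in the span $V$ of $\psi_0,\psi_\Delta,\dots,\psi_{(s-1)\Delta}$. Write $y=y_1+y_2$, where $y_2$ is the orthogonal projection of $y$ onto $V\cap\ker\Phi$. Given $\Phi$, the signal $y_1-y_2$ has the same law, norm and data as $y$. With probability at least $1/2$ both are recovered, and then $\|y_2\|\le\|y\|/2$. Hence $3/8\le\E(\|y_1\|^2/\|y\|^2)\le N/s$.

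This proves the theorem if $R$ is bounded, if $L<320\Lambda^4$, or if $s>R/\Lambda^4$. We may therefore assume that $R$ is large and that
\begin{equation}\label{ass}
L\ge320\Lambda^4,\qquad s\le R/\Lambda^4,\qquad N\le K/(640\Lambda^4).
\end{equation}

Next we construct a random signal with $n$ groups of $\sigma$ frequencies each. Set
\[
\sigma=\min\{s,\lceil\log_2R\rceil\},\qquad n=\lfloor s/\sigma\rfloor,\qquad r=\lceil N/n+\Lambda\rceil,\qquad \ell=\Lambda^2r .
\]
Then $\sigma\le2\Lambda$ and $n\ge s/(4\Lambda)$. By \eqref{ass},
\[
\ell\Lambda\le\frac L{160}+2\Lambda^4\le\frac L{80},\qquad n\ell\le\Lambda^2N+2s\Lambda^3\le\frac R{10}.
\]
In particular $\ep^{1/4}\le R^{-20\ell}$. Let $h$ be the least multiple of $1/F$ that is at least $1/R$. Either $h=1/F$ or $h<2/R$, and in both cases $h^\sigma\le\max\{F^{-s},2/R\}$.

Let $u$ be uniform on $\cG$, and take the centers $u_l=u+l\lceil3\ell\rceil$, $0\le l<n$. Let $J$ consist of the first $2N+1$ of the points $u_l+k$ with $k\in\IZ$, $|k|\le r$. Around each center, independently, draw $\sigma$ independent points $u_l+z$, where $z\in h\IZ$ has probability proportional to
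\[
\kappa(z)=\max\Big\{0,\ \log\frac{\ell}{|z|+r}\Big\}.
\]
For large $R$,
\begin{equation}\label{mass}
h\sum_{z\in h\IZ}\kappa(z)\ge\int\kappa-h\kappa(0)=2\big(\ell-r-2r\log\Lambda\big)-2h\log\Lambda\ge2\ell\,(1-1/\Lambda).
\end{equation}
Two draws are within $\Delta$ of each other with probability at most $C\Lambda^{-3}\log\Lambda$. So a group is separated with probability at least $1/2$, and we condition each group on this event. Different groups are at least $\ell$ apart. Attaching independent uniform phases gives $y\in\cY_s$. Each frequency of $y$, and each point of $J$, is uniform on $\cG$.

Now fix $u$, a point $j\in J$ belonging to the center $u_l$, and a row with $|\theta(j)|\ge R^{-2}\|\theta\|$. Wherever $\kappa(z)>0$, we have $\kappa(z)\le\log(\ell/|u_l+z-j|)$. By Lemma \ref{jensen} and \eqref{mass}, an unconditioned draw satisfies $|\theta(u_l+z)|\le R^{-20\ell}\|\theta\|$ with probability at most
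\[
h\,\frac{2\ell+3\Lambda}{2\ell(1-1/\Lambda)}\le h\,(1+2/\Lambda).
\]
The whole conditioned group does so with probability at most $2e^4h^\sigma$. Otherwise some frequency of $y$ has $|\theta(\omega)|>R^{-20\ell}\|\theta\|$. Since $\|y\|\le\sqrt R$, \eqref{phase} shows that $\theta$ then lies in the set $T$ of Lemma \ref{basic} with probability at most $\sqrt{\ep R}\,R^{20\ell}\le1/R$. Altogether
\begin{equation}\label{prT}
\Pr(\theta\in T\mid u)\le2e^4h^\sigma+1/R\le CK^{-1/2}.
\end{equation}

Finally, let $\bar a>0$ be the mean of $\|\Omega\psi_\omega\|_1$ over $\cG$. By \eqref{pars}, $m\le R\bar a$. On the one hand, \eqref{phase}, the Cauchy--Schwarz inequality and Proposition \ref{mv} give
\[
\E\frac{\|\Omega y\|_1}{\|y\|}\ge\sqrt{\frac38}\ \frac1{n\sigma}\,\E\sum_{\omega\in S}\|\Omega\psi_\omega\|_1=\sqrt{\frac38}\,\bar a .
\]
On the other hand, let $U$ be a $2N$-dimensional subspace of $\operatorname{span}\{\psi_j\}_{j\in J}$ orthogonal to $y$. We use \eqref{prT} for the pairs with $|\theta(j)|\ge R^{-2}\|\theta\|$ and bound the other pairs trivially:
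\[
\E\sum_{\theta\in T}\|\theta\|_U\le\E\sum_{j\in J}\sum_{\theta\in T}|\theta(j)|\le(2N+1)\big(CK^{-1/2}\bar a+R^{-2}m\big)\le CNK^{-1/2}\bar a .
\]
Lemma \ref{basic} now gives $\frac34\sqrt{3/8}\le C\sqrt{N/K}+4\ep^{1/4}R$. The last term is at most $4R^{1-20\ell}$, so $N\ge cK$.
\end{proof}

\section{Windowed Analysis (WA)}\label{wa}

We turn to upper bounds. The long tail observed in \cite{FL} comes from the two ends of the time interval. It can be removed by smooth windows that shrink toward the ends.

\bigskip
\begin{center}
\begin{tabular}{p{0.93\textwidth}}
\hline
\centerline{{\bf Algorithm 1.}\quad The WA operator}\\ \hline
Input: an integer $D\ge1$.\\
1) Cut $\{0,\dots,\lceil R/2\rceil-1\}$ into the blocks $\{0\},[1,2),[2,4),\dots$, truncating the last. Cut the remaining indices in the same way, starting from $R-1$.\\
2) For each block $I$ put $n_I=\lceil|I|/(2D)\rceil$. Let $\beta_I$ be the $D$-fold convolution of the uniform distribution on $\{0,\dots,n_I-1\}$.\\
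3) Let $I^-$ be $I$ extended to the left by $D(n_I-1)$ points, and put $g_I=1_{I^-}*\beta_I$.\\
Output: the operator $W$ with the $2R$ rows
\[
\varphi_{I,a}(z)=(2|I|)^{-1/2}\sum_kg_I(k)\,e^{\pi ika/|I|}z_k,\qquad 0\le a<2|I|.
\]\\ \hline
\end{tabular}
\end{center}
\bigskip

\begin{lemma}\label{frame}
The rows of $W$ have norm at most $1$, and $\|z\|^2\le\|Wz\|^2\le6\|z\|^2$. To each row $\varphi$ belongs an arc $\band(\varphi)$, of length at least $\min\{R,12D\}$, outside which $|\varphi(\omega)|\le e^{-D}$. Each frequency lies in at most $CD\log R$ of these arcs.
\end{lemma}

\begin{proof}
We have $0\le g_I\le1$ and $g_I=1$ on $I$. The support of $g_I$ exceeds $I$ by fewer than $|I|/2$ points on each side. So it lies in $\{0,\dots,R-1\}$, and each index belongs to at most six supports. Parseval's identity gives $\sum_a|\varphi_{I,a}(z)|^2=\sum_kg_I(k)^2|z_k|^2$. The first two claims follow.

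Let $\xi$ be the distance from $\omega/R-a/(2|I|)$ to $\IZ$. Since $|I^-|\le2|I|\le R$,
\[
|\varphi_{I,a}(\omega)|\le\Big|\frac{\sin\pi n_I\xi}{n_I\sin\pi\xi}\Big|^D\le\Big(\frac{D}{|I|\xi}\Big)^D .
\]
Define the band by $\xi\le3D/|I|$. Its length is $\min\{R,6DR/|I|\}$. A frequency lies in at most $12D+1$ bands from each of the $O(\log R)$ blocks.
\end{proof}

We use Gordon's theorem \cite{Go} in the following form. Let $E$ be a closed subset of the unit sphere of a real Euclidean space. Suppose that its Gaussian width $\E\sup_{v\in E}\langle g,v\rangle$ is at most $\sqrt N/4$. Then the kernel of a real Gaussian matrix with $N$ rows misses $E$ with probability at least $1-e^{-N/32}$.

\begin{lemma}\label{kernel}
If $A\ge1$ and $N\ge CA^2\log R$, then with probability at least $1-e^{-N/32}$ we have $\|Wv\|_1\ge A\|v\|$ for all $v\in\ker\Phi$.
\end{lemma}

\begin{proof}
The pseudoinverse $W^\dagger$ has $2R$ columns of norm at most $1$, and $v=W^\dagger Wv$. So the set of unit vectors with $\|Wv\|_1\le A$ has width at most $CA\sqrt{\log R}$. Apply Gordon's theorem to the real Gaussian map $v\mapsto\operatorname{Re}\Phi v$.
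\end{proof}

For a support $S$, let $T_S$ be the set of rows of $W$ whose band meets $S$. By Lemma \ref{frame},
\begin{equation}\label{near}
\sum_{\varphi\in T_S}|\varphi(v)|\le A_0\|v\|,\qquad A_0=C\sqrt{sD\log R}.
\end{equation}

\begin{theorem}\label{thmwa}
Let $\ep>0$ and $D=\lceil\log(4R^{3/2}/\ep)\rceil$. Suppose that
\[
N\ge Cs\log(R/\ep)\log^2R .
\]
Then, with probability at least $1-e^{-N/32}$, the operator $W$ recovers all $y\in\cY_s$ simultaneously to accuracy $\ep$.
\end{theorem}

\begin{proof}
By Proposition \ref{mv}, $\|x\|_1\le\sqrt R\,\|y\|$. Hence
\[
\sum_{\varphi\notin T_S}|\varphi(y)|\le2Re^{-D}\|x\|_1\le\tfrac12\ep\|y\| .
\]
If $y+v$ is a minimizer, then $\|W(y+v)\|_1\le\|Wy\|_1$. The triangle inequality and \eqref{near} give $\|Wv\|_1\le2A_0\|v\|+\ep\|y\|$. Apply Lemma \ref{kernel} with $A=2A_0+1$.
\end{proof}

\section{Dithered Windowed Analysis (DWA)}\label{dwa}

The cost in Theorem \ref{thmwa} diverges as $\ep\to0$. To recover exactly we perturb many copies of $W$ in two ways. First, each copy is made to vanish, outside the bands, on a random resolved subgrid. About a fraction $F^{-s}$ of the copies then see a given signal as exactly sparse. Second, we add a small dither with both signs, so that the far more numerous remaining copies cancel in pairs. The cancellation rests on the following inequality.

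\begin{lemma}\label{pair}
Let $\varphi,p$ be linear functionals with $p(y)\ne0$ and $|\varphi(y)|\le\eta|p(y)|$, where $\eta<1$. Then for every $v$,
\[
\frac12\sum_\pm\Big(|(\varphi\pm p)(y+v)|-|(\varphi\pm p)(y)|\Big)\ge-2\eta|\varphi(v)|-|p(v)| .
\]
\end{lemma}

\begin{proof}
Let $\sigma_\pm=\sgn(\varphi\pm p)(y)$. By convexity the two differences are at least $\operatorname{Re}\big(\overline{\sigma_\pm}(\varphi\pm p)(v)\big)$. Each $\sigma_\pm$ is within $2\eta$ of $\pm\sgn p(y)$, so $|\sigma_++\sigma_-|\le4\eta$.
\end{proof}

For the construction we assume $F^{2s}\le R$, so that $s\le\log R$ and $|\cG|\le R^{3/2}$. Write $e_\omega=e^{-2\pi i\omega/R}$. A \emph{resolved subgrid} is a set $B\subset\cG$ with exactly one point in each cell $[n,n+1)$, $0\le n<R$. For $z\in B$, let $l_z$ be the Lagrange functional, equal to $1$ at $z$ and $0$ on the rest of $B$.

Let $D\ge s$, and let $\varphi$ be a row of $W$. Its band contains at least $s$ points of $B$. Choose $s$ of them and call this set $B_0$. For each $R$-th root of unity $\zeta$ define
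\[
\varphi^B=\varphi-\sum_{z\in B\setminus\band(\varphi)}\varphi(z)\,l_z,\qquad
p_\zeta(\omega)=\prod_{z\in B\setminus B_0}(e_\omega-e_z)\ \sum_{k=0}^{s-1}(\zeta e_\omega)^k .
\]
The polynomial $p_\zeta$ has degree $R-1$, so it defines a functional, which depends on $\varphi$ and $B$. Both $\varphi^B$ and $p_\zeta$ vanish on $B\setminus\band(\varphi)$.

\begin{lemma}\label{sub}
There is an absolute constant $C_0\ge1$ such that the following hold with $Q=R^{C_0s}$.
\begin{itemize}
\item[(a)] $\|\varphi^B-\varphi\|\le Qe^{-D}$ and $\|p_\zeta\|\le Q$.
\item[(b)] Let $y\in\cY_s$, $\varphi\notin T_S$ and $S\not\subset B$. Put $X=\max_{\omega\in S\setminus B}|x_\omega|$. Then $|\varphi^B(y)|\le Qe^{-D}X$, and $|p_\zeta(y)|\ge X/Q$ for all but at most $s-1$ values of $\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
We claim that for every $\omega\in\cG$,
\begin{equation}\label{node}
R^{-C}\le\prod_{z\in B\setminus\{\omega\}}|e_\omega-e_z|\le R^C .
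\end{equation}
By translation assume $\omega\in[0,1)$. Let $z_n$ be the point of $B$ in cell $n$, and let $d=\min\{n,R-n\}$. The circular distance from $\omega$ to $z_n$ differs from $d$ by less than $1$. The function $2\sin(\pi t/R)$ is increasing and concave on $[0,R/2]$ and vanishes at $0$. So for $d\ge2$ the ratio $|e_\omega-e_{z_n}|/|1-e_n|$ lies between $1-1/d$ and $1+1/d$. These bounds telescope, and the product of the ratios lies in $[R^{-2},R^2]$. Also $\prod_{n=1}^{R-1}|1-e_n|=R$. The at most three factors with $d\le1$ in either product lie in $[R^{-2},2]$. This proves \eqref{node}.

Every nonzero $|e_\omega-e_z|$ with $\omega,z\in\cG$ lies in $[R^{-2},2]$. So \eqref{node} gives $|l_z(\omega)|\le R^C$ and $|p_\zeta(\omega)|\le R^{Cs}$ on $\cG$. With \eqref{pars} and Lemma \ref{frame} this proves (a). It also proves the first part of (b), because only the points of $S\setminus B$ contribute to $\varphi^B(y)$, and they lie outside the band.

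For the second part, let $q(\omega)$ be the product in the definition of $p_\zeta$. By \eqref{node}, $|q(\omega)|\ge2^{-s}R^{-C}$ on $\cG\setminus B$. We have
\[
p_\zeta(y)=\sum_{k=0}^{s-1}\mu_k\zeta^k,\qquad \mu_k=\sum_{\omega\in S\setminus B}x_\omega q(\omega)e_\omega^k .
\]
Consider a Vandermonde matrix of order at most $s$ whose nodes are unimodular and at least $1/R$ apart. By Lagrange's formula, the entries of its inverse are at most $(2R)^{s-1}$ in modulus. For the nodes $e_\omega$ this gives $\max|\mu_k|\ge R^{-Cs}X$. For any $s$ distinct values of $\zeta$, it shows that one of them has $|p_\zeta(y)|\ge R^{-Cs}\max|\mu_k|$.
\end{proof}

A uniformly random resolved subgrid contains a given separated set $S$ with probability $F^{-|S|}$. There are at most $R^{2s}$ supports. Draw $\lceil CsF^s\log R\rceil$ subgrids independently. By Chernoff's inequality and the union bound, with positive probability the resulting list $\cB$ satisfies
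\begin{equation}\label{cover}
\#\{B\in\cB:\ S\subset B\}\ge\tfrac12F^{-s}|\cB|\quad\text{for every separated $S\subset\cG$ with }|S|\le s .
\end{equation}

\bigskip
\begin{center}
\begin{tabular}{p{0.93\textwidth}}
\hline
\centerline{{\bf Algorithm 2.}\quad The DWA operator}\\ \hline
Input: a list $\cB$ as above satisfying \eqref{cover}.\\
1) Put $\tau=1/(2RQ)$ and $D=\lceil\log(2R^2Q^3)\rceil$.\\
2) Let $W$ be the output of Algorithm 1.\\
Output: the operator $\Omega$ with the rows $(\varphi^B\pm\tau p_\zeta)/(2R|\cB|)$, for all rows $\varphi$ of $W$, all $B\in\cB$, all $R$-th roots of unity $\zeta$ and both signs.\\ \hline
\end{tabular}
\end{center}
\bigskip

This operator has $4R^2|\cB|=O(R^3)$ rows.

\begin{theorem}\label{thmdwa}
Let $F^{2s}\le R$, and suppose that
\[
N\ge Cs^2F^{2s}\log^3R .
\]
Then, with probability at least $1-e^{-N/32}$, the DWA operator recovers all $y\in\cY_s$ simultaneously and exactly.
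\end{theorem}

\begin{proof}
Fix $y\in\cY_s$ and $v\in\IC^R$. The difference $\|\Omega(y+v)\|_1-\|\Omega y\|_1$ is the sum over $\varphi$ of the average, over $B$, $\zeta$ and the sign, of the increments
\[
|\theta(y+v)|-|\theta(y)|,\qquad\theta=\varphi^B\pm\tau p_\zeta .
\]
By Lemma \ref{sub}(a), $\|\theta-\varphi\|\le1/R$. There are three cases.

If $\varphi\in T_S$, each increment is at least $-|\varphi(v)|-\|v\|/R$.

If $\varphi\notin T_S$ and $S\subset B$, then $\theta(y)=0$. So each increment is at least $|\varphi(v)|-\|v\|/R$.

If $\varphi\notin T_S$ and $S\not\subset B$, then by Lemma \ref{sub}(b) all but fewer than $s$ values of $\zeta$ satisfy
\[
\frac{|\varphi^B(y)|}{|\tau p_\zeta(y)|}\le2RQ^3e^{-D}\le\frac1R .
\]
For these values, Lemma \ref{pair} bounds the average over the sign below by $-5\|v\|/R$. For the others each increment is at least $-2\|v\|$. The average over $\zeta$ and the sign is therefore at least $-(5+2s)\|v\|/R$.

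Average over $B$ using \eqref{cover}, sum over the $2R$ rows $\varphi$, and apply \eqref{near}:
\[
\|\Omega(y+v)\|_1-\|\Omega y\|_1\ge\tfrac12F^{-s}\|Wv\|_1-(2A_0+10+4s)\|v\| .
\]
Take $A=4F^s(2A_0+10+4s)$ in Lemma \ref{kernel}. Since $D\le Cs\log R$, we have $A\le CsF^s\log R$, so the lemma applies. The right side is then positive for every nonzero $v\in\ker\Phi$, and $y$ is the unique minimizer.
\end{proof}

\begin{corollary}\label{main}
The bounds \eqref{law} hold for all $R\ge4$, $F\ge2$, $1\le s\le R/\Delta$ and $0\le\ep\le1/2$. Under \eqref{few} we have moreover
\[
\tfrac1{160}\min\{R,\ sF^{2s}\}\le N_*(0)\le\min\{R,\ Cs^2F^{2s}\log^3R\}.
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorems \ref{approx} and \ref{exact}. A square Gaussian matrix is invertible, so $N_*(\ep)\le R$. If $F^{2s}\le R$, use Theorem \ref{thmdwa} and $s\le\log R$. If $K=s\log(1/\ep)$, use Theorem \ref{thmwa} and $\log(R/\ep)\le C\log(1/\ep)\log R$.
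\end{proof}

Dithering also shows why the operator must be fixed before $\Phi$ is drawn. An operator with exponentially many rows, built from $\Phi$ itself, can encode an exhaustive search.

\begin{proposition}\label{tailor}
If every $2s$ columns of $\Phi\Psi$ are linearly independent, then some $\Omega$ depending on $\Phi$ recovers all $y\in\cY_s$ exactly.
\end{proposition}

\begin{proof}
For each $s$-subset of $\cG$, let $V$ be the span of its sinusoids. Let $P_V$ and $P'_V$ be the orthogonal projectors onto $V^\perp$ and $(\Phi V)^\perp$. There are finitely many supports, so the hypothesis gives a $\gamma>0$ with
\[
\|P_Vv\|\ge\gamma\|v\|\quad(v\in\ker\Phi),\qquad \|P'_V\Phi y\|\ge\gamma\|P_Vy\|\quad(y\in\cY_s).
\]
Give weight $1/(2H)$ to each of the rows
\[
z\mapsto(P_Vz)_k\pm t\sum_{l=1}^N\zeta^l(P'_V\Phi z)_l,\qquad0\le k<R,\quad\zeta^H=1 .
\]
Let $v\in\ker\Phi$, so that the second term vanishes at $v$. Each $V$ containing $y$ contributes $\|P_Vv\|_1\ge\gamma\|v\|$ to $\|\Omega(y+v)\|_1-\|\Omega y\|_1$, and there is at least one such $V$.

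Now let $y\notin V$. By inverting Vandermonde matrices, the sum over $l$ at $z=y$ has modulus at least $\gamma_H\|P_Vy\|$ for all but fewer than $N$ values of $\zeta$, with $\gamma_H>0$ independent of $y$. By Lemma \ref{pair}, for $t>1/\gamma_H$ this $V$ contributes at least $-R\big(N/H+2/(t\gamma_H)\big)\|v\|$. Choose first $H$ and then $t$ so large that these losses total less than $\gamma\|v\|$.
\end{proof}

\section{Comparison with other results in the literature}\label{comp}

Our question comes from the experiments of \cite{FL}. Their explanation is borne out at moderate accuracy: once the tail is removed, analysis is within logarithmic factors of synthesis (Theorem \ref{thmwa}). At high accuracy a second obstruction takes over, and it affects every operator.

Elad, Milanfar and Rubinstein \cite{EMR} showed, by comparing unit balls, that many synthesis norms are not analysis norms. That leaves open whether a different analysis norm recovers the same signals at a similar cost. For the oversampled DFT, Corollary \ref{main} settles this and measures the loss. Optimizing a dual frame together with the unknown signal, as in \cite{LML}, amounts to a synthesis method and lies outside our definition.

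The guarantees of \cite{CENR,KR,KRZ,GKM} bound the number of measurements from above for a given operator. The importance of the rows that vanish at the signal is the central idea of the cosparse model \cite{NDEG}. It is noted there and in \cite{KR} that, for a frame in general position, a nonzero signal has fewer vanishing coefficients than the dimension. We use the transposed count, over the dictionary for a fixed row, which requires nothing of the operator. Genzel, Kutyniok and M\"arz \cite{GKM} showed that $\|\Omega^*\sgn(\Omega y)\|$ can matter much more than the sparsity of $\Omega y$. DWA is an extreme case of this, since the dither is designed to produce cancellation in that vector.

The lower bounds of \cite{GPV} hold for all decoders and concern the cosparse signals of particular operators. Here the signals are easy to recover, and it is the class of decoders that fails. The closest results of this kind known to us are those of Kelner, Koehler, Meka and Rohatgi \cite{KKMR}. They construct ill-conditioned Gaussian designs on which the preconditioned Lasso needs polynomially many samples at logarithmic sparsity. In our setting the measurements are isotropic and the dictionary is a standard tight frame, so the obstruction is redundancy alone. Our bounds are already polynomial in $F$ at constant sparsity, and they are matched by constructions. We know of no earlier determination of the optimal cost, over all analysis operators, for a redundant dictionary.

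Several tools are classical. Algorithm 1 combines the frames of \cite{DGM} with a Whitney decomposition of the time interval, used for time-frequency localization in \cite{Is}. Given this frame, the proof of Theorem \ref{thmwa} is the usual null space argument. Polynomial bounds for interpolation at perturbed equispaced nodes, of which \eqref{node} is a crude form, appear in \cite{AT}.

\section{Conclusions and Discussions}\label{conc}

We have found, up to logarithmic factors, how many Gaussian measurements the best analysis operator needs on an unresolved grid. It can measure everything, pay a number proportional to $s$ for each digit of accuracy, or pay $F^{2s}$ for exactness. The last figure has a simple origin. A row vanishes on a random support with probability at most about $F^{-s}$, and the number of measurements scales as the inverse square of that probability.

Refining the grid thus costs a synthesis method no extra measurements, while it soon leaves every fixed analysis operator unable to compress exactly at all.

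The logarithmic factors in \eqref{law} have not been optimized. The lower bounds use the unitary invariance of complex Gaussian measurements, and we have not proved them for random time samples. Finally, DWA relies on perturbations of size $R^{-O(s)}$. Its role is to show that the exponent $2s$ is correct, and we make no claim about its numerical performance.

\begin{thebibliography}{99}

\bibitem{AT} A. P. Austin and L. N. Trefethen, Trigonometric interpolation and quadrature in perturbed points, \emph{SIAM J. Numer. Anal.} 55 (2017).

\bibitem{CENR} E. J. Cand\`es, Y. C. Eldar, D. Needell and P. Randall, Compressed sensing with coherent and redundant dictionaries, \emph{Appl. Comput. Harmon. Anal.} 31 (2011), 59--73.

\bibitem{DGM} I. Daubechies, A. Grossmann and Y. Meyer, Painless nonorthogonal expansions, \emph{J. Math. Phys.} 27 (1986), 1271--1283.

\bibitem{EMR} M. Elad, P. Milanfar and R. Rubinstein, Analysis versus synthesis in signal priors, \emph{Inverse Problems} 23 (2007), 947--968.

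\bibitem{FL} A. Fannjiang and W. Liao, Coherence-pattern guided compressive sensing with unresolved grids, \emph{SIAM J. Imaging Sci.} 5 (2012), 179--202; arXiv:1106.5177.

\bibitem{GKM} M. Genzel, G. Kutyniok and M. M\"arz, $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?, \emph{Appl. Comput. Harmon. Anal.} 52 (2021); arXiv:1710.04952.

\bibitem{GPV} R. Giryes, Y. Plan and R. Vershynin, On the effective measure of dimension in the analysis cosparse model, \emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem{Go} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

\bibitem{HS} R. Heckel and M. Soltanolkotabi, Generalized line spectral estimation via convex optimization, \emph{IEEE Trans. Inform. Theory} 64 (2018); arXiv:1609.08198.

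\bibitem{Is} A. Israel, The eigenvalue distribution of time-frequency localization operators, preprint, 2015.

\bibitem{KR} M. Kabanava and H. Rauhut, Analysis $\ell_1$-recovery with frames and Gaussian measurements, arXiv:1306.1356.

\bibitem{KRZ} M. Kabanava, H. Rauhut and H. Zhang, Robust analysis $\ell_1$-recovery from Gaussian measurements and total variation minimization, arXiv:1407.7402.

\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, On the power of preconditioning in sparse linear regression, \emph{Proc. IEEE FOCS}, 2021.

\bibitem{LML} Y. Liu, T. Mi and S. Li, Compressed sensing with general frames via optimal-dual-based $\ell_1$-analysis, \emph{IEEE Trans. Inform. Theory} 58 (2012).

\bibitem{MV} H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, \emph{J. London Math. Soc.} (2) 8 (1974), 73--82.

\bibitem{NDEG} S. Nam, M. E. Davies, M. Elad and R. Gribonval, The cosparse analysis model and algorithms, \emph{Appl. Comput. Harmon. Anal.} 34 (2013), 30--56.

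\end{thebibliography}
\end{document}
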